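# Newton Additive and Multiplicative Schwarz Methods: A Short Proof of Local Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short, self-contained proof is given of the local convergence theorems of Arnal, Migallón, Penadés, and Szyld for Newton's method with inner Schwarz iterations. At the solution, the Jacobian is assumed to be Lipschitz continuous and either symmetric positive definite or a nonsingular $M$-matrix. Under the usual conditions on the damping and the local solvers, one argument covers additive and multiplicative methods, exact and inexact solvers, and, for $M$-matrices, the restricted methods. It rests on the fact that the transpose of a Schwarz correction shortens every vector that it moves. For the additive method in the positive definite case, subspaces of the same color are taken to be orthogonal in the energy inner product. An example shows that the result is false if their index sets are only disjoint.

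**Key words.** Nonlinear systems. Newton-iterative methods. Schwarz methods. Paracontracting matrices. $M$-matrices.

**AMS subject classifications.** 65H10, 65F10, 65N55

## 1. Introduction and Preliminaries

Consider a nonlinear system $F(x)=0$, where $F:\mathbb R^n\to\mathbb R^n$, with a solution $x^*$. A Newton step at $x$ subtracts from $x$ the solution of

$$F'(x)z=F(x).\tag{1.1}$$

Suppose that (1.1) is solved only approximately, by $j$ sweeps of a stationary method with iteration matrix $T(x)$, starting from $z=0$. Each sweep multiplies the error in $z$ by $T(x)$. With $m_\ell\ge1$ sweeps at step $\ell$, the outer iteration is therefore

$$x^{(\ell+1)}=G_{m_\ell}(x^{(\ell)}),\qquad G_j(x)=x-\big(I-T(x)^j\big)F'(x)^{-1}F(x).\tag{1.2}$$

Arnal, Migallón, Penadés, and Szyld [1] established local convergence of (1.2), with rates, for Schwarz sweeps. Their main results are Theorems 3.3 (additive) and 5.2 (multiplicative). Theorems 3.4–3.6 and 5.3 are the inexact and restricted versions. Their proof, the only one known to us, has three layers:

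1. A linear convergence theorem is quoted for each method, matrix class, and type of local solver [2], [5], [6], [8], [9], [10].
2. The splitting $F'(x)=M(x)-N(x)$ induced by each sweep is introduced, and $M(x)$ is shown to be nonsingular and Lipschitz continuous.
3. General theorems of Ortega and Rheinboldt [13] and of Sherman [14] are applied to this splitting.

In this paper we prove all six theorems at once, using none of these results. The second layer disappears, because only the continuity of $T(x)$ matters. The third reduces to one inequality (section 3). The first reduces to one computation for each matrix class, followed by an argument common to all the methods (section 2). The coloring condition in [1] needs a correction in the positive definite additive case; see Remark 3.4.

Most ingredients have antecedents. The energy computation and the coloring bound in section 2.1 are classical [8], [15]. The weight vector and the nonnegativity of the corrections in section 2.2 come from [2], [5], [6], [9]. Matrices that shorten every vector they move are the *paracontractions* of Nelson and Neumann [11], and the argument for their products is known from that theory; see also [12]. Frommer and Szyld [7] show that weighted $\ell_1$ norms of residuals decrease under single-coordinate relaxations, which is the closest precedent we know for Lemma 2.2. The estimate in Lemma 3.1 is of a standard kind [4], [13], [14], and the two rates derived from it are those of [13] and [14].

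What we add is the passage to transposes, together with the removal of the induced splitting. A Schwarz correction need not be paracontracting in a weighted max norm, since the maximum may be attained at a component that it does not change. Its transpose, however, is paracontracting in the dual norm. This lets one argument serve both matrix classes.

We assume throughout that $F(x^*)=0$ and that

- (i) $F$ is differentiable in a neighborhood of $x^*$,
- (ii) $F'(x^*)$ is nonsingular,
- (iii) $\|F'(x)-F'(x^*)\|\le L\|x-x^*\|$ in that neighborhood, for some $L>0$.

A change of norm affects only $L$. Matrix norms are operator norms, and $\rho$ denotes the spectral radius. We write $A\succ O$ if $A$ is symmetric positive definite. The symbols $\ge$, $>$, and $|\cdot|$ are understood entrywise. A nonsingular $M$-matrix has nonpositive off-diagonal entries and a nonnegative inverse.

Besides the mean value inequality and the continuity of matrix inversion, we use three textbook facts.

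- (a) If $\|\cdot\|_*$ is the norm dual to $\|\cdot\|$, then $\|T\|=\|T^T\|_*$.
- (b) If $\rho(T)<\lambda$, then $\|T\|<\lambda$ in some operator norm [13].
- (c) Principal submatrices of a nonsingular $M$-matrix are nonsingular $M$-matrices [3].

## 2. Additive and Multiplicative Schwarz Methods

Let $Az=b$ be a nonsingular linear system. For $k=1,\dots,p$, let $W_k\subseteq S_k\subseteq\{1,\dots,n\}$ be nonempty sets such that the $W_k$ cover $\{1,\dots,n\}$. The $k$th local problem is posed on $S_k$, and its solution is used on $W_k$.

Let $R_k$ consist of the rows of $I$ indexed by $S_k$. Let $E_k$ be the $n\times n$ diagonal matrix with ones on $W_k$ and zeros elsewhere. Put

$$A_k=R_kAR_k^T,\qquad B_k=E_kR_k^T\tilde A_k^{-1}R_k,$$

where the nonsingular matrix $\tilde A_k$ is the local solver. It is *exact* if $\tilde A_k=A_k$.

Fix a damping factor $\theta>0$. A *stage* is given by a set $K\subseteq\{1,\dots,p\}$ and replaces $z$ by $z+\theta\sum_{k\in K}B_k(b-Az)$. A *sweep* is a fixed sequence of stages $K_1,\dots,K_s$ in which every $k$ occurs. The corresponding iteration matrices are

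$$U_K=I-\theta\sum_{k\in K}B_kA,\qquad T=U_{K_s}\cdots U_{K_1}.\tag{2.1}$$

The four methods of [1] are the following.

| Method | Sets $W_k$ | Stages | Damping |
|---|---|---|---|
| Additive (AS) | $W_k=S_k$ | $\{1,\dots,p\}$ | $\theta$ |
| Restricted additive (RAS) | a partition | $\{1,\dots,p\}$ | $1$ |
| Multiplicative (MS) | $W_k=S_k$ | $\{1\},\dots,\{p\}$ | $1$ |
| Restricted multiplicative (RMS) | a partition | $\{1\},\dots,\{p\}$ | $1$ |

If $E_ky=0$ for all $k\in K$, then $B_k^Ty=0$ for these $k$, and so $U_K^Ty=y$. In the next two subsections we show that, in a suitable norm, every other vector is shortened:

$$\|U_K^Ty\|_*<\|y\|_*\quad\text{whenever } E_ky\ne0\text{ for some }k\in K.\tag{2.2}$$

### 2.1. Symmetric Positive Definite Matrices

**Hypothesis (P).** We have $A\succ O$ and $W_k=S_k$ for all $k$, and there is a number $q>0$ such that

$$\Big\|\sum_{k\in K}R_k^Tz_k\Big\|_A^2\le q\sum_{k\in K}z_k^TA_kz_k\quad\text{for each stage $K$ of the sweep and all vectors } z_k,\tag{2.3}$$

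$$\tilde A_k+\tilde A_k^T-q\theta A_k\succ O,\qquad k=1,\dots,p.\tag{2.4}$$

In this case we use the norm $\|v\|=\|v\|_A=(v^TAv)^{1/2}$, whose dual is $\|y\|_*=(y^TA^{-1}y)^{1/2}$.

For stages with one element, (2.3) holds with $q=1$. More generally, it holds if the sets $S_k$ are colored with $q$ colors so that $R_iAR_j^T=O$ whenever $i\ne j$ have the same color [15, section 2.5.1]. Indeed, let $u_t$ be the sum of the terms $R_k^Tz_k$ of color $t$. The Cauchy–Schwarz inequality and orthogonality give $\|\sum_t u_t\|_A^2\le q\sum_t\|u_t\|_A^2=q\sum_k z_k^TA_kz_k$.

**Lemma 2.1.** *Under (P), each stage of the sweep satisfies (2.2).*

*Proof.* Put $z_k=\tilde A_k^{-T}R_ky$ and $z=\sum_{k\in K}R_k^Tz_k$. Then $U_K^Ty=y-\theta Az$ and $z^Ty=\sum_{k\in K}z_k^T\tilde A_k^Tz_k$. By (2.3),

$$
\begin{aligned}
\|U_K^Ty\|_*^2&=\|y\|_*^2-2\theta z^Ty+\theta^2\|z\|_A^2\\
&\le\|y\|_*^2-\theta\sum_{k\in K}z_k^T\big(\tilde A_k+\tilde A_k^T-q\theta A_k\big)z_k .
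\end{aligned}
$$

If $E_ky\ne0$, then $z_k\ne0$, and (2.4) gives (2.2). $\square$

### 2.2. Nonsingular $M$-Matrices

**Hypothesis (M).** The matrix $A$ is a nonsingular $M$-matrix, and

$$\theta\sum_{k\in K}E_k\le I\quad\text{for each stage $K$ of the sweep},\tag{2.5}$$

$$\tilde A_k^{-1}\ge O,\qquad \tilde A_k^{-1}(\tilde A_k-A_k)\ge O,\qquad k=1,\dots,p.\tag{2.6}$$

A nonsingular nonnegative matrix has no zero row, so it maps positive vectors to positive vectors. Fix any vector $e>0$ and put $\omega=A^{-1}e>0$. In this case we use the norm $\|v\|=\max_i|v_i|/\omega_i$, whose dual is $\|y\|_*=\omega^T|y|$.

**Lemma 2.2.** *Under (M), each stage of the sweep satisfies (2.2).*

*Proof.* The matrix $A_kR_k-R_kA$ is nonnegative, since its nonzero entries are of the form $-a_{ij}$ with $i\in S_k$, $j\notin S_k$. From $E_kR_k^TR_k=E_k$ and (2.6) we get

$$E_k-B_kA=E_kR_k^T\tilde A_k^{-1}\big[(\tilde A_k-A_k)R_k+(A_kR_k-R_kA)\big]\ge O.$$

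Hence $U_K\ge I-\theta\sum_{k\in K}E_k\ge O$ by (2.5), and therefore

$$\|U_K^Ty\|_*\le(U_K\omega)^T|y|=\|y\|_*-\theta\sum_{k\in K}(B_ke)^T|y|.$$

Since $\tilde A_k^{-1}R_ke>0$, the vector $B_ke$ is positive on $W_k$ and zero elsewhere. This gives (2.2). $\square$

### 2.3. Convergence of the Sweeps

**Theorem 2.3.** *Under (P) or (M), $\|T\|<1$ in the corresponding norm.*

*Proof.* Let $y\ne0$, and apply the factors of $T^T$ to $y$ one at a time. Because the $W_k$ cover all indices, we reach a first stage containing a $k$ with $E_ky\ne0$. The earlier factors leave $y$ unchanged, this one shortens it by (2.2), and no later factor increases the norm. Thus $\|T^Ty\|_*<\|y\|_*$. By compactness of the unit sphere and (a), $\|T\|=\|T^T\|_*<1$. $\square$

## 3. Newton Additive and Multiplicative Schwarz Methods

We first bound the error of one outer step. Nothing about Schwarz methods is used here.

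**Lemma 3.1.** *Assume (i)–(iii), and let $T(x)$ be defined near $x^*$ and continuous at $x^*$. Suppose that $\|T(x^*)\|<\lambda<1$ in some operator norm. Then there are $r,C>0$ such that, for $\|x-x^*\|<r$ and all $j\ge1$, the vector $G_j(x)$ is defined and*

$$\|G_j(x)-x^*\|\le\big(\lambda^j+C\|x-x^*\|\big)\|x-x^*\|.\tag{3.1}$$

*Proof.* Choose $r$ and $\beta$ so that, on the ball $\|x-x^*\|<r$, conditions (i) and (iii) hold, $\|T(x)\|\le\lambda$, and $F'(x)$ is nonsingular with $\|F'(x)^{-1}\|\le\beta$. With $h=x-x^*$, (1.2) reads

$$G_j(x)-x^*=T(x)^jh+\big(I-T(x)^j\big)F'(x)^{-1}\big(F'(x)h-F(x)\big).$$

By the mean value inequality and (iii),

$$\|F'(x)h-F(x)\|\le\sup_{0\le t\le1}\|F'(x)-F'(x^*+th)\|\,\|h\|\le2L\|h\|^2.$$

Since $\|I-T(x)^j\|\le2$, (3.1) holds with $C=4\beta L$. $\square$

From now on, $T(x)$ is the matrix (2.1) for $A=F'(x)$ and local solvers $\tilde A_k(x)$ defined near $x^*$. For a sequence of positive integers $m_\ell$, put

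$$m'=\liminf_{\ell\to\infty}m_\ell,\qquad m=\sup_{\ell\ge0}\Big(m_\ell-\sum_{i<\ell}m_i\Big).\tag{3.2}$$

**Theorem 3.2.** *Assume (i)–(iii), and let each $\tilde A_k(x)$ be continuous and nonsingular at $x^*$. Suppose that $A=F'(x^*)$ and $\tilde A_k=\tilde A_k(x^*)$ satisfy (P) or (M), and let $\|\cdot\|$ be the corresponding norm. Then $\|T(x^*)\|<1$, and the following hold.*

1. *There is a neighborhood of $x^*$ such that, for every $x^{(0)}$ in it and every sequence $m_\ell$, the iterates (1.2) are defined and converge to $x^*$. Moreover,*
$$\limsup_{\ell\to\infty}\|x^{(\ell)}-x^*\|^{1/\ell}\le\rho(T(x^*))^{m'},\tag{3.3}$$
*where the right side is $0$ if $m'=\infty$.*

2. *If $m<\infty$ and $\|T(x^*)\|<c<1$, there is a neighborhood of $x^*$ such that, for every $x^{(0)}$ in it,*
$$\|x^{(\ell+1)}-x^*\|\le c^{m_\ell}\|x^{(\ell)}-x^*\|,\qquad \ell=0,1,\dots.\tag{3.4}$$

*Proof.* Theorem 2.3 gives $\|T(x^*)\|<1$. The matrix $T(x)$ is built by sums and products from constant matrices, $F'(x)$, and the $\tilde A_k(x)^{-1}$, so it is continuous at $x^*$. Hence Lemma 3.1 applies with any $\lambda\in(\|T(x^*)\|,1)$. Write $\varepsilon_\ell=\|x^{(\ell)}-x^*\|$.

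(1) Decrease $r$ so that $\lambda+Cr<1$, and let $\varepsilon_0<r$. By (3.1) and induction, $\varepsilon_{\ell+1}\le(\lambda+Cr)\varepsilon_\ell$. The iterates therefore stay in the ball and converge to $x^*$.

For the rate, fix $\sigma\in(\rho(T(x^*)),1)$, a positive integer $j\le m'$, and $\eta>0$. By (b), there is a norm in which $T(x^*)$ has norm less than $\sigma$. By Lemma 3.1, the error in that norm is eventually multiplied by at most $\sigma^j+\eta$ at each step. The left side of (3.3) does not depend on the norm, so it is at most $\sigma^j+\eta$. Now let $\eta\to0$, $\sigma\to\rho(T(x^*))$, and $j\to m'$.

(2) Take $\lambda<c$, decrease $r$ so that $\lambda/c+Crc^{-m}\le1$, and let $\varepsilon_0<r$. Let $\ell\ge0$, and suppose that (3.4) holds at all earlier steps. Then $\varepsilon_\ell<r$, and by (3.2),

$$\varepsilon_\ell\le r\,c^{\sum_{i<\ell}m_i}\le r\,c^{m_\ell-m}.$$

Consequently

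$$\lambda^{m_\ell}+C\varepsilon_\ell\le\big(\lambda/c+Crc^{-m}\big)c^{m_\ell}\le c^{m_\ell},$$

and (3.1) gives (3.4) at step $\ell$. $\square$

**Remark 3.3 (the theorems of [1]).** The conclusions of [1, Theorems 3.3–3.6, 5.2, 5.3] are convergence, (3.3), and (3.4). The norms there are the energy and weighted max norms used here; see [1, Remark 1.3]. It remains to check our hypotheses. Exact solvers are continuous at $x^*$ by (iii), and they are nonsingular there because $A_k\succ O$ or by (c). For inexact solvers, both properties are assumed in [1].

*Positive definite Jacobian.*

- Theorems 3.3 and 3.4 of [1] concern AS with $q$ colors (see Remark 3.4), which gives (2.3). They assume $\tilde A_k\succ O$, $A_k\preceq\mu\tilde A_k$, and $\theta<2/(\mu q)$, with $\mu=1$ for exact solvers. Then $2\tilde A_k-q\theta A_k\succeq(2-q\theta\mu)\tilde A_k\succ O$, which is (2.4).
- Theorems 5.2 and 5.3 concern MS, so (2.3) holds with $q=\theta=1$. Condition (2.4) is then the assumed $P$-regularity of the splitting $A_k=\tilde A_k-(\tilde A_k-A_k)$. For exact solvers it reads $A_k\succ O$.

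*$M$-matrix Jacobian.*

- Condition (2.5) is automatic for RAS, MS, and RMS. For AS with $q$ colors it holds when $\theta\le1/q$, since sets of the same color are disjoint.
- Condition (2.6) holds for exact solvers by (c). It is assumed in Theorems 3.4 and 3.6. In Theorem 5.3 it follows from the assumptions $\tilde A_k^{-1}\ge O$ and $\tilde A_k\ge A_k$.

The RMS results stated without proof in [1] are thus included as well.

**Remark 3.4 (colorings).** The definition printed in [1, section 2.1] asks only that sets $S_k$ of the same color be disjoint. For $M$-matrices we have used just this. For AS in the positive definite case it is not sufficient. Take

$$F(x)=Ax,\qquad A=\begin{pmatrix}2&-1\\-1&2\end{pmatrix},\qquad S_1=\{1\},\quad S_2=\{2\},$$

with exact solvers. Disjointness would allow $q=1$ and $\theta=3/2$. But then $T=I-\frac34A$ has the eigenvalue $-5/4$, and (1.2) diverges from every nonzero multiple of $(1,-1)^T$. In this case we therefore read [1, Theorems 3.3 and 3.4] with the standard $A$-orthogonal coloring of section 2.1.

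For AS with exact solvers and $A\succ O$, hypothesis (P) is in fact necessary for $\rho(T)<1$. Let $R$ be obtained by stacking the $R_k$, and let $D=\operatorname{diag}(A_1,\dots,A_p)$. The least constant $q_0$ in (2.3) is the largest eigenvalue of $D^{-1}RAR^T$. It is then also an eigenvalue of $R^TD^{-1}RA=\sum_kB_kA$. Hence $1-\theta q_0$ is an eigenvalue of $T$, and $\rho(T)<1$ forces $\theta q_0<2$, which is (2.4).

**Remark 3.5 (coarse grid corrections).** The coarse space in [1] is given by one more index set $S_0$. Theorem 3.2 applies with $W_0=S_0$, under the same conditions on its local solver. For MS, RMS, and RAS it can form a separate stage. For AS it can join the single stage and be counted in the coloring. If it joins the single stage of RAS, then (2.5) holds for $\theta\le1/2$. Some damping is needed in this last case, although the remark closing [1, section 3] does not mention it: $A=I$ and $\theta=1$, with exact solvers, give $T=-E_0$.

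## 4. Conclusions

Under (i)–(iii) and either (P) or (M), local convergence of the Newton Schwarz methods follows from two inequalities, (2.2) for one stage and (3.1) for one Newton step. The proof also needs less than is assumed in [1]. The matrix hypotheses are used only at $x^*$, and (3.4) holds for local solvers that are continuous at $x^*$ without being Lipschitz continuous there.
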